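\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem*{df}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\dlog}{d\log}

\begin{document}

\title{Reconstruction of Nonresonant Multitone Signals\\ of Rank $m$ from Trains of $m+1$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real finite sum of sinusoids has rank $m$ if its frequencies span an $m$-dimensional space over the rationals. We prove that the closure of the set of its sample trains of length $m+1$ determines such a signal among all real finite sums of sinusoids, up to aliasing and the phases of $m$ basic oscillations. The sampling period has to be known and nonresonant, which for a periodic signal means incommensurate with the period. Nothing is assumed about the number of tones, their amplitudes, or the self-intersections of the set of trains. For every $m$, an example shows that the statement fails for length $m$. We also prove that $2J+2$ noiseless trains of length $m+1$, with unknown, independent and continuously distributed starting times, almost surely identify the signal among those with rank at most $m$ and at most $J$ tones. The proofs rest on a logarithmic volume form that can be recovered from the hypersurface of trains.
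\end{abstract}

\section{Introduction}

Classical methods of spectral estimation, beginning with that of Prony \cite{Prony}, need a run of equidistant samples whose length grows with the number of tones in the signal. Suppose instead that only short runs can be recorded, and that the times at which they start are lost. We ask how short the runs may be. For a signal $s$ and a sampling period $\tau$, the \emph{train} of length $d$ starting at time $t$ is
\begin{equation}
 \mathbf s_d(t)=[s(t),\,s(t+\tau),\,\dots,\,s(t+(d-1)\tau)]\in\R^d ,
\end{equation}
and we write $\Sc_d=\{\mathbf s_d(t):t\in\R\}$. Measurements of finite precision do not distinguish $\Sc_d$ from its closure $\overline{\Sc_d}$, so we regard the closure as the data.

Rupniewski \cite{Rup} treated continuous $T$-periodic signals with $\tau<T/2$. He showed that if $\mathbf s_d$ traces a simple closed curve once per period, then $\Sc_{d+1}$ determines $T$, and for irrational $\tau/T$ it also determines $s$ up to a time shift. His argument reads a circle homeomorphism off the overlapping parts of a train and uses its rotation number. The required length is at least three and depends on the unknown waveform. Related results use the probability distribution of the trains \cite{RupA,RupB,RupC} or a known band limit \cite{Vandewalle}.

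A signal with $m$ rationally independent frequencies is an observation of a rotation of an $m$-dimensional torus, and its trains are the delay vectors of Packard et al.\ \cite{Packard} and Takens \cite{Takens}. For a typical observation function, $2m+1$ delays embed the torus \cite{Takens,SYC}, and the distribution of $2m+2$ delays identifies the dynamics \cite{BMY}. Bara\'nski, Gutman and \'Spiewak \cite{BGS} proved that $m+1$ delays are injective almost everywhere after a typical perturbation of the observation function. Combined with the overlap argument, this leads to trains of length $m+2$. These theorems do not apply to a prescribed signal, such as the output of a given mixer. For a prescribed finite sum of sinusoids, the linear theory embeds the torus by using about as many delays as there are Fourier terms \cite{GP}.

We find the exact length for real finite sums of sinusoids sampled with a nonresonant period. It is $m+1$, however many tones the signal has, and there are no exceptional signals. First, a single train of this length determines the point of the torus by a rational formula, away from an algebraic subset (Theorem~\ref{t:phase}). Second, $\overline{\Sc_{m+1}}$ determines the frequencies and the waveform, up to ambiguities that persist for trains of every length (Theorem~\ref{t:main}). Thus pairs of samples suffice for every periodic signal with finitely many harmonics and irrational $\tau/T$. The overlap argument is not available at this length, because no map from an $m$-torus to $\R^m$ is injective. Third, finitely many random trains suffice when the rank and the number of tones are bounded (Theorem~\ref{t:finite}). For this class of signals, that answers the question about estimation from finitely many trains with which \cite{Rup} ends.

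The role of the rotation number is taken by the form $\bigwedge_j dz_j/z_j$ on the complexified torus. Its use is borrowed from log Calabi--Yau geometry \cite{GHK}, and traces of such forms appear in the theory of positive geometries \cite{ABL}. Chains of fields generated by shifts are a standard tool for rational recurrences \cite{CDMP}.

Sections~\ref{s:multi} and~\ref{s:lead} introduce multitone signals and leading terms. Section~\ref{s:phase} recovers the phases from one train, and Section~\ref{s:signal} recovers the signal from the set of trains. Section~\ref{s:finite} deals with finitely many trains, and Section~\ref{s:concl} concludes the paper.

\section{Multitone signals}\label{s:multi}

\begin{df}
A multitone signal with $J\ge1$ tones is a function
\[
 s(t)=a_0+\sum_{j=1}^J a_j\cos(\xi_jt+\varphi_j)
\]
with real parameters, $a_1,\dots,a_J>0$, and distinct $\xi_j>0$. Its rank $m$ is the rank of the group $\Lambda=\Z\xi_1+\dots+\Z\xi_J$. A sampling period $\tau>0$ is nonresonant for $s$ if $\tau\Lambda\cap2\pi\Z=\{0\}$.
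\end{df}

All but countably many $\tau$ are nonresonant. Rank one means that $s$ is periodic, and then nonresonance means that $\tau/T$ is irrational. A polynomial nonlinearity driven by two sinusoids may produce any number of tones, but its output has rank at most two.

Let $\T$ be the unit circle in $\C$. Choosing a basis $\omega=(\omega_1,\dots,\omega_m)$ of $\Lambda$, we write
\begin{equation}\label{e:rep}
 s(t)=f(e^{i\omega t}),\qquad f(z)=\sum_{v\in\Z^m}c_vz^v,\qquad \lambda=e^{i\omega\tau}\in\T^m .
\end{equation}
Exponentials and products of vectors are taken coordinatewise, and $z^v=z_1^{v_1}\cdots z_m^{v_m}$. The Laurent polynomial $f$ satisfies $c_{-v}=\overline{c_v}$, and its support generates $\Z^m$. We call any such polynomial, together with a point $\lambda\in\T^m$, a \emph{model} of rank $m$. The model is \emph{nonresonant} if $\lambda^v\ne1$ for all $v\in\Z^m\setminus\{0\}$. A change of the basis $\omega$ amounts to an invertible monomial change of the variables $z$.

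Let $K=\C(z_1,\dots,z_m)$, and let $\sigma$ be the automorphism $\phi(z)\mapsto\phi(\lambda z)$ of $K$. Field maps are $\C$-linear unless stated otherwise. Put
\[
 f_k=\sigma^kf,\qquad \Phi_d=[f_0,\dots,f_{d-1}].
\]
Then $\mathbf s_d(t)=\Phi_d(e^{i\omega t})$, and Kronecker's theorem gives $\overline{\Sc_d}=\Phi_d(\T^m)$. Since $\T^m$ is Zariski dense in $(\C^*)^m$, a polynomial vanishes on $\Sc_d$ exactly when it is a relation among $f_0,\dots,f_{d-1}$.

\begin{df}
A signal $s'$ is equivalent to the signal \eqref{e:rep} if
\[
 s'(t)=f(\theta e^{i\omega't})\quad\text{for some }\theta\in\T^m\text{ and }\omega'\in\omega+\tfrac{2\pi}{\tau}\Z^m .
\]
\end{df}

The vector $\theta$ changes the phases of the $m$ basic oscillations, and passing from $\omega$ to $\omega'$ is aliasing. For nonresonant $\tau$, equivalent signals have the same $\overline{\Sc_d}$ for every $d$. Equivalence is therefore the strongest conclusion that these sets can give.

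\begin{lemma}\label{l:vand}
Let $\lambda$ be nonresonant, and let $p\ne0$ be a Laurent polynomial whose support generates a group $\Gamma$ of rank $r$. Then $p,\sigma p,\sigma^2p,\dots$ generate the field $\C(z^v:v\in\Gamma)$, and any $r$ consecutive ones among them are algebraically independent.
\end{lemma}
\begin{proof}
The numbers $\lambda^v$ are distinct. By the Vandermonde determinant, the shifts of $p$ span the same linear space as its monomials. If $\sigma^jp$ is algebraic over $\C(p,\dots,\sigma^{j-1}p)$, then repeated application of $\sigma$ shows that all later shifts are too. This forces $j\ge r$.
\end{proof}

For a nonresonant model it follows that $K$ is a finite extension of
\[
 K_m=\C(f_0,\dots,f_{m-1}).
\]
Hence the Zariski closure $Y\subset\C^{m+1}$ of $\Sc_{m+1}$ is an irreducible hypersurface.

\section{Leading terms}\label{s:lead}

For $w\in\R^m$ and a nonzero Laurent polynomial $p$, let $\nu_w(p)$ be the minimum of $\langle w,v\rangle$ over the support of $p$. Let $\ini_wp$ be the sum of the terms that attain the minimum. The valuation $\nu_w$, which we also call the order, and the multiplicative map $\ini_w$ extend to $K^*$. The support of $f$ is symmetric and spans $\R^m$, so
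\begin{equation}\label{e:pole}
 \nu_w(f)<0\qquad\text{for every }w\ne0 .
\end{equation}
We call $w$ \emph{generic} if its coordinates are linearly independent over $\Q$. Then $\ini_w\phi$ is a single \emph{leading term}, whose exponent we denote by $e_w(\phi)$.

If $F\supset\C$ is a subfield of $K$ with $[K:F]<\infty$, then $e_w(F^*)$ has finite index in $\Z^m$. Indeed, elements whose leading exponents differ modulo $e_w(F^*)$ are linearly independent over $F$.

Let $z'$ be a second set of $m$ variables, possibly equal to $z$. For generic $w$, let $\Hh_w$ be the field of Hahn series $\sum_{u\in\Q^m}a_uz'^u$, whose supports are well ordered by $\langle w,\cdot\rangle$. This field is algebraically closed \cite{MacLane} and contains $\C(z')$. The derivations $z'_j\,\partial/\partial z'_j$ act on it termwise. So does a translation $z'\mapsto\lambda'z'$, once arguments of the $\lambda'_j$ are fixed.

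The \emph{matrix} $A$ of an embedding $\iota\colon K\to\Hh_w$ has as its columns the leading exponents of $\iota z_1,\dots,\iota z_m$. Put
\[
 \Omega=\dlog z_1\wedge\dots\wedge\dlog z_m ,
\]
and define $\Omega'$ in the same way from $z'$. Logarithmic differentiation gives
\begin{equation}\label{e:jac}
 \frac{\iota\Omega}{\Omega'}=\det\Bigl(\frac{z_i'}{\iota z_j}\,\frac{\partial\,\iota z_j}{\partial z_i'}\Bigr)=\det A+\text{terms of positive order}.
\end{equation}

\begin{df}
An embedding $\iota\colon K\to\Hh_w$ is toric if $\det A\neq0$.
\end{df}

For a toric embedding the vector $A^{\mathsf T}w$ is generic, and distinct monomials have images of distinct orders. Consequently,
\begin{equation}\label{e:lead}
 \ini_w(\iota\phi)=\ini_w\bigl(\iota(\ini_{A^{\mathsf T}w}\phi)\bigr),\qquad
 e_w(\iota\phi)=A\,e_{A^{\mathsf T}w}(\phi).
\end{equation}
The next lemma is a form of the classical absence of wild ramification in characteristic zero.

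\begin{lemma}\label{l:same}
Let $\alpha,\beta\colon K\to\Hh_w$ be toric embeddings that agree on a subfield $F\supset\C$ with $[K:F]<\infty$. If $\alpha z_j$ and $\beta z_j$ have the same leading term for every $j$, then $\alpha=\beta$.
\end{lemma}
\begin{proof}
Write $\beta z_j=(1+\epsilon_j)\,\alpha z_j$, and suppose that some $\epsilon_j$ is nonzero. Let $u$ be the least exponent occurring in any $\epsilon_j$. It has positive order. Let $b\in\C^m\setminus\{0\}$ be the vector of the coefficients of $z'^u$ in $\epsilon_1,\dots,\epsilon_m$. Let $A$ be the common matrix of $\alpha$ and $\beta$, and put $e=e_{A^{\mathsf T}w}$. Then
\[
 \beta\phi/\alpha\phi=1+\langle b,e(\phi)\rangle z'^u+\text{terms of higher order}
\]
for all $\phi\in K^*$. This is clear for monomials. It passes to Laurent polynomials, because one monomial dominates the others, and then to quotients. Thus $b$ annihilates $e(F^*)$. This group has finite index in $\Z^m$, so $b=0$, a contradiction.
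\end{proof}

\begin{lemma}\label{l:freq}
Let $(f,\lambda)$ and $(f',\lambda')$ be models of rank $m$, the first nonresonant. Let $\iota\colon K\to\Hh_w$ be a toric embedding with matrix $A$ such that $\iota f_k=f'_k$ for $0\le k\le m$. Then
\begin{equation}\label{e:freq}
 \lambda'^{Ae}=\lambda^e\quad\text{for all $e$ in a subgroup of finite index in }\Z^m .
\end{equation}
If the two models coincide, then $\iota$ is the inclusion.
\end{lemma}
\begin{proof}
The embeddings $\sigma'\iota$ and $\iota\sigma$ agree on $K_m$, since both send $f_k$ to $f'_{k+1}$ for $k<m$. Let $\phi\in K_m^*$ and $e=e_{A^{\mathsf T}w}(\phi)$. By \eqref{e:lead}, the leading terms of $\sigma'\iota\phi$ and $\iota\sigma\phi$ are that of $\iota\phi$ multiplied by $\lambda'^{Ae}$ and by $\lambda^e$, respectively. This proves \eqref{e:freq}.

If the models coincide, then \eqref{e:freq} and nonresonance give $A=I$. Now $\sigma\iota z_j$ and $\iota\sigma z_j$ have the same leading terms, so $\sigma\iota=\iota\sigma$ by Lemma~\ref{l:same}. Hence $\iota$ fixes $f_k$ for every $k\ge0$, and these functions generate $K$ by Lemma~\ref{l:vand}.
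\end{proof}

\section{Phase reconstruction}\label{s:phase}

Lemma~\ref{l:freq} controls only toric embeddings. To control the others, we use the fact that $\Omega$ has no poles where the signal is finite.

\begin{lemma}\label{l:poles}
Let $\iota$ embed $K$ into the function field of a normal complex variety, and let $D$ be a prime divisor of that variety. Then $\iota\Omega$ has at most a simple pole along $D$. If $\iota f$ is regular along $D$, then so is $\iota\Omega$.
\end{lemma}
\begin{proof}
Let $w=(\ord_D\iota z_j)_j\in\Z^m$. If $w=0$, then $\iota\Omega$ is regular along $D$. Otherwise, a monomial change of variables, which changes at most the sign of $\Omega$, makes $w=(a,0,\dots,0)$ with $a>0$. The form $\iota\Omega$ then has at most a logarithmic pole, with residue
\[
 a\,\dlog\bar z_2\wedge\dots\wedge\dlog\bar z_m ,
\]
where $\bar z_j$ is the restriction of $\iota z_j$ to $D$. If the residue is zero, there is no pole. If it is nonzero, then $\bar z_2,\dots,\bar z_m$ are algebraically independent. In that case the terms of lowest order in $\iota f$ cannot cancel, and $\ord_D\iota f=\nu_w(f)<0$ by \eqref{e:pole}.
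\end{proof}

\begin{theorem}\label{t:phase}
For every nonresonant model of rank $m$,
\[
 \C(f_0,\dots,f_m)=\C(z_1,\dots,z_m).
\]
In other words, there is a rational map $\Psi$ such that $\Psi(\Phi_{m+1}(z))=z$ wherever the denominator of $\Psi$ is nonzero, and this holds outside a proper algebraic subset of the torus.
\end{theorem}
\begin{proof}
Put $L=\C(f_0,\dots,f_m)$ and $\delta=[K:L]$. Fix a generic $w$ and take $z'=z$. Let $\iota_1,\dots,\iota_\delta$ be the embeddings of $K$ into $\Hh_w$ that fix $L$, with $\iota_1$ the inclusion, and let $A_1,\dots,A_\delta$ be their matrices. Their images generate a Galois extension $M$ of $L$. Consider the trace
\[
 \eta=\iota_1\Omega+\dots+\iota_\delta\Omega .
\]
It is invariant under $\operatorname{Gal}(M/L)$, so it equals $df_0\wedge\dots\wedge df_{m-1}$ times an element of $L$. In particular, $\eta=\rho\,\Omega$ with $\rho\in K$.

We claim that $\rho$ is constant. Let $D$ be a prime divisor of the normalization of $(\Pp^1)^m$ in $M$, with ramification index $r$.

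Suppose first that $D$ lies over a divisor of $(\C^*)^m$. Then $\iota_jf=f$ is regular along $D$ for every $j$, and so is $\eta$ by Lemma~\ref{l:poles}. The form $\Omega$ vanishes to order $r-1$ along $D$, so $\ord_D\rho\ge1-r$. Since $\ord_D\rho$ is a multiple of $r$, it is nonnegative.

Suppose next that $D$ lies over a boundary divisor. Then $\Omega$ has a simple pole along $D$, and $\eta$ has at most a simple pole. Again $\ord_D\rho\ge0$. Thus $\rho$ has no poles on $(\Pp^1)^m$, which proves the claim.

By \eqref{e:jac}, the constant $\rho$ equals $\sum_j\det A_j$. By Lemma~\ref{l:freq}, only $\iota_1$ is toric, so $\rho=1$. Therefore $\Omega=\eta$ is itself Galois invariant, and $\iota_j\Omega=\Omega$ for every $j$. Applying \eqref{e:jac} once more gives $\det A_j=1$ for every $j$. Thus all the $\iota_j$ are toric, and $\delta=1$.
\end{proof}

In particular, $f_{m+1}$ is a rational function of $f_0,\dots,f_m$. The samples of a nonresonant multitone signal therefore obey a rational recurrence of order $m+1$, valid wherever its denominator is nonzero.

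\section{Signal reconstruction}\label{s:signal}

The map $\Psi$ depends on the signal. We now show that the signal itself is determined by the hypersurface $Y$. Objects that belong to a second signal or model are marked with a prime.

\begin{theorem}\label{t:main}
Let $s$ be a multitone signal of rank $m$, and let $\tau$ be nonresonant for $s$. Let $s'$ be any multitone signal. If
\[
 \overline{\Sc'_{m+1}}=\overline{\Sc_{m+1}},
\]
or merely if these two sets have the same Zariski closure, then $s'$ is equivalent to $s$.
\end{theorem}

The proof uses only the models. We assume that $(f,\lambda)$ is nonresonant of rank $m$, that $(f',\lambda')$ is any model, and that $f_0,\dots,f_m$ and $f'_0,\dots,f'_m$ satisfy the same polynomial relations. By Theorem~\ref{t:phase}, we can then regard $K$ as a subfield of $K'=\C(z')$ in such a way that
\begin{equation}\label{e:ident}
 f_k=f_k'\qquad(0\le k\le m).
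\end{equation}

\begin{lemma}\label{l:ident}
The model $(f',\lambda')$ is nonresonant of rank $m$, and $K'=K$. After a monomial change of the variables $z'$, we have $\Omega'=\Omega$, and the maps $\nu_w$ (for all $w$) and $e_w$ (for generic $w$) are the same in the variables $z$ and $z'$.
\end{lemma}
\begin{proof}
Let $n\ge m$ be the rank of the second model. Expand $\Omega$ in the exterior products of $\dlog z'_1,\dots,\dlog z'_n$. The coefficients have no poles on $(\C^*)^n$, by Lemma~\ref{l:poles} and $f=f'$. They have none along the boundary of $(\Pp^1)^n$ either, because $(z'_j/\phi)\,\partial\phi/\partial z_j'$ is regular along each boundary divisor for every $\phi\in K'^*$. So the coefficients are constant.

Suppose that $n>m$. The decomposable form $\Omega$ then has a nonzero kernel, and the kernel is defined by linear equations with constant coefficients. Hence it contains a vector field $\sum_jb_jz'_j\,\partial/\partial z'_j$ with $b\in\C^n\setminus\{0\}$. This field annihilates $z_1,\dots,z_m$, and therefore also $f'=f$. Then $\langle b,v\rangle=0$ on the support of $f'$, which is impossible because the support generates $\Z^n$. Thus $n=m$, and $\Omega$ is a nonzero constant multiple of $\Omega'$.

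By \eqref{e:jac}, the inclusion $K\subset K'\subset\Hh_w$ is toric for every generic $w$. Its matrix $A$ has integer entries and satisfies \eqref{e:freq}. If $\lambda'^u=1$ with $u\in\Z^m$, then a positive multiple of $u$ has the form $Ae$ with $\lambda^e=1$, so $u=0$. Hence $\lambda'$ is nonresonant, and \eqref{e:freq} now shows that $A$ does not depend on $w$.

Theorem~\ref{t:phase}, applied to the second model, gives $K'=K$. By \eqref{e:lead}, every leading exponent then lies in $A\Z^m$, so $A$ is invertible over $\Z$. A monomial change of $z'$ makes $A=I$. The remaining assertions follow from \eqref{e:jac} and \eqref{e:lead} for generic $w$. The assertion on $\nu_w$ extends to all $w$ because $\nu_w(\phi)$ is continuous in $w$.
\end{proof}

Both shifts now act on the same field. We compare them by means of
\[
 g=\sigma^{-1}\sigma',\qquad \zeta=\lambda'/\lambda\in\T^m .
\]
The automorphism $g$ has three properties.
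\begin{enumerate}
\item[(a)] It fixes $f_0,\dots,f_{m-1}$, by \eqref{e:ident}. As $[K:K_m]<\infty$, it has finite order.
\item[(b)] It preserves $\Omega$ and every $\nu_w$, and for generic $w$ it satisfies
\[
\ini_w(g\phi)=\zeta^{e_w(\phi)}\ini_w\phi .
\]
This follows from Lemma~\ref{l:ident}.
\item[(c)] It commutes with the antilinear automorphism $*$ of $K$ given by $z_j^*=1/z_j$. Indeed, $*$ fixes $f_0,\dots,f_m$, and so does its analogue in the variables $z'$. By Theorem~\ref{t:phase} the two coincide, so $*$ commutes with both $\sigma$ and $\sigma'$.
\end{enumerate}
We show that $g$ is the identity. By (a), (b) and Lemma~\ref{l:same}, it is enough to show that $\zeta=1$.

For $m=1$ this is immediate. By (b), the M\"obius function $gz$ is asymptotic to $\zeta z$ at both $0$ and $\infty$, so $gz=\zeta z$. Then $f(\zeta z)=f(z)$, and $\zeta=1$ because the support of $f$ generates $\Z$.

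For $m\ge3$ we use the following fact from \cite[Section~4.3]{Berkovich}. Let $C$ be a smooth projective geometrically connected curve over a complete non-Archimedean field. Then the first Betti number of any finite graph embedded in the analytification of $C$ is at most the genus of $C$.

\begin{lemma}\label{l:three}
If $m\ge3$, then $g$ is the identity.
\end{lemma}
\begin{proof}
Let $F=\C(f_1,\dots,f_{m-1})$. We first prove that $\operatorname{Aut}(K/F)$ is finite. Let $F_1$ be the algebraic closure of $F$ in $K$. It is a finite extension of $F$, and $K$ is the function field of a smooth projective geometrically connected curve $C$ over $F_1$.

The set
\[
 Q=\{w\in\R^m:\langle w,v\rangle\ge-1\text{ whenever }c_v\neq0\}
\]
is an $m$-dimensional polytope. Let $G$ be the union of its edges. For $w\in G$, the active constraints have rank at least $m-1$. So $\nu_w(f)=-1$, and the support of $\ini_wf$ generates a group of rank at least $m-1$. By Lemma~\ref{l:vand}, the polynomials $\ini_wf_1,\dots,\ini_wf_{m-1}$ are algebraically independent. Hence
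\[
 \nu_w\bigl(p(f_1,\dots,f_{m-1})\bigr)=-\deg p
\]
for every nonzero polynomial $p$. The restriction of $\nu_w$ to $F$ is therefore the same for all $w\in G$.

This restriction has finitely many extensions to $F_1$. Since $G$ is connected and $\nu_w$ is continuous in $w$, the restriction of $\nu_w$ to $F_1$ is also independent of $w\in G$. Consequently $w\mapsto\nu_w$ embeds $G$ into the analytification of $C$ over the completion of $F_1$.

The graph $G$ is connected and has $n\ge4$ vertices, each of degree at least $3$. Its first Betti number is thus at least $3n/2-n+1\ge3$. So $C$ has genus at least $3$, and $\operatorname{Aut}(K/F_1)$ is finite. As $[F_1:F]<\infty$, the group $\operatorname{Aut}(K/F)$ is finite too.

Now $g$ fixes $f_0,\dots,f_{m-1}$, and $\sigma g\sigma^{-1}$ fixes $f_1,\dots,f_m$. The commutator $g^{-1}\sigma g\sigma^{-1}$ therefore fixes $F$ and has finite order, so $K$ is finite over its fixed field. By (b), the commutator preserves leading terms, and Lemma~\ref{l:same} shows that it is the identity. Thus $g$ commutes with $\sigma$. It then fixes every $f_k$, and these generate $K$.
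\end{proof}

For $m=2$ the graph $G$ is a polygon, and $C$ may be an elliptic curve. Here we use the standard birational geometry of surfaces \cite{Beauville} and property (c).

\begin{lemma}\label{l:two}
If $m=2$, then $g$ is the identity.
\end{lemma}
\begin{proof}
\emph{Step 1: the action on the boundary.}
Let $w\in\Z^2$ be primitive. Choose monomial coordinates $x,y$ with $\nu_w(x)=0$ and $\nu_w(y)=1$. Denote by $\lambda_x,\zeta_x,\zeta_y$ the corresponding coordinates of $\lambda$ and $\zeta$. Since $g$ preserves $\nu_w$, it induces an automorphism of the residue field $\C(x)$, and
\[
 \ini_w(gx)=b(x),\qquad \ini_w(gy)=\psi(x)\,y ,
\]
where $b$ is a M\"obius function and $\psi$ is rational. Apply (b) to generic vectors close to $w$ on either side. This gives $b(x)/x\to\zeta_x$ and $\psi(x)\to\zeta_y$, both as $x\to0$ and as $x\to\infty$. In particular, $b(x)=\zeta_xx$.

By \eqref{e:pole}, $\ini_wf=a(x)y^{-h}$ with $h\ge1$. The equations $gf_0=f_0$ and $gf_1=f_1$ yield
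\[
 \psi(x)^h=\frac{a(\zeta_xx)}{a(x)}=\frac{a(\zeta_x\lambda_xx)}{a(\lambda_xx)} .
\]
So $\psi^h$ is invariant under $x\mapsto\lambda_xx$. Since $\lambda_x$ is not a root of unity, $\psi$ is constant. We have shown that
\begin{equation}\label{e:bdry}
 \ini_w(gx)=\zeta_xx,\qquad \ini_w(gy)=\zeta_yy .
\end{equation}

\emph{Step 2: a surface on which $g$ acts.}
As $g$ has finite order, it acts by an automorphism on some smooth projective surface $W$ obtained from $\Pp^1\times\Pp^1$ by blowing up points. To construct $W$, take the closure of the joint graph of the powers of $g$, normalize it, and pass to the minimal resolution.

At each stage of the blowing up, the polar divisor $D$ of $\Omega$ is a reduced cycle of curves, disjoint from the zeros of $\Omega$. The center of the next blow-up is a node of $D$, a smooth point of $D$, or a point outside $D$. The order of $\Omega$ along the new curve is then $-1$, $0$, or positive, respectively.

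Blow-ups of the first kind can be performed first. They give a toric surface with boundary curves $D_w$. Those of the second kind form chains over points $x=x_0\in\C^*$ of the curves $D_w$, each center lying on the strict transform of $D_w$. The $j$th curve of a chain gives $x-x_0$ and $y$ the orders $1$ and $j$. The order of $f=\sum_la_l(x)y^l$ along it is
\[
 \min_l\,(\ord_{x_0}a_l+lj).
\]
Since $\ord_{x_0}a_l\ge0$, once this number is negative it remains negative for all larger $j$.

We may therefore omit all blow-ups of the third kind, and all those of the second kind that produce a pole of $f$. Let $V$ be the resulting smooth surface. A curve of $W$ survives on $V$ exactly when either $\Omega$ has a pole along it, or $\Omega$ has order zero and $f$ is regular along it. This condition is $g$-invariant. So neither $g$ nor $g^{-1}$ contracts a curve of $V$, and $g$ is an automorphism of $V$. By construction, all poles of $f$ on $V$ lie in $D$.

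\emph{Step 3: the translation by $\zeta$ also acts on $V$.}
Let $n_w(x_0)\ge0$ be the length of the chain in $V$ over the point $x_0$ of $D_w$. Near this point, $D_w\subset V$ has the local equation $y/(x-x_0)^{n_w(x_0)}$. Hence the section $dy$ of the conormal bundle of $D_w$ vanishes to order $n_w(x_0)$ at $x_0$.

By \eqref{e:bdry}, $g$ acts on $D_w$ as $x\mapsto\zeta_xx$ and multiplies this section by a constant. It follows that $n_w(\zeta_xx_0)=n_w(x_0)$. Thus the translation $\sigma_\zeta\colon\phi(z)\mapsto\phi(\zeta z)$ lifts from the toric surface to an automorphism of $V$.

\emph{Step 4: the two automorphisms agree on $f$.}
The automorphism $\gamma=\sigma_\zeta^{-1}g$ preserves $D$. It acts on the finite-dimensional space $U=H^0(V,\ell D)$, which consists of Laurent polynomials and contains $f$ for large $\ell$. By (b), $\gamma$ preserves leading terms. So $\gamma-1$ strictly increases $\nu_w$ for generic $w$, and $\gamma$ is unipotent on $U$.

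By (c), $\gamma$ commutes with $*$. Hence $|\gamma z_j|=1$ on a dense subset of $\T^2$, and
\[
 \sup_{\T^2}|\gamma p|\le\sup_{\T^2}|p|\qquad(p\in U).
\]
A unipotent operator with bounded powers is the identity. Therefore $\sigma_\zeta f=gf=f$. The support of $f$ generates $\Z^2$, so $\zeta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
In all cases $g$ is the identity, so $\sigma'=\sigma$ and $\lambda'=\lambda$. The rational function $z_j/z_j'$ is then $\sigma$-invariant. The powers of $\lambda$ are Zariski dense, so this function is a constant $\theta_j$. Applying $*$ gives $|\theta_j|=1$. By \eqref{e:ident}, $f'(z')=f(\theta z')$. Finally, $\lambda'=\lambda$ says that $\omega'-\omega\in\frac{2\pi}{\tau}\Z^m$.
\end{proof}

Under further assumptions the remaining ambiguity disappears. In rank at least two, the curve $\Sc_{m+1}$ itself removes it without any Nyquist condition.

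\begin{corollary}
Let $s$ and $s'$ satisfy the assumptions of Theorem~\ref{t:main}.
\begin{enumerate}
\item If $m=1$ and both minimal periods exceed $2\tau$, then $s'$ is a time shift of $s$.
\item If $m\ge2$ and $\Sc'_{m+1}=\Sc_{m+1}$, then $s'$ is a time shift of $s$.
\end{enumerate}
\end{corollary}
\begin{proof}
Write $s'(t)=f(\theta e^{i\omega't})$ with $\omega'-\omega\in\frac{2\pi}\tau\Z^m$. In the first case $|\omega|$ and $|\omega'|$ are smaller than $\pi/\tau$. So $\omega'=\omega$, and the factor $\theta$ is a time shift.

In the second case, $\Psi$ is defined at $\mathbf s'_{m+1}(t)$ for all $t$ outside a discrete set. Each such train equals $\mathbf s_{m+1}(u)$ for some $u$, and applying $\Psi$ gives $\theta e^{i\omega't}=e^{i\omega u}$. Writing $\theta=e^{i\vartheta}$, we get $\vartheta+t\omega'\in\R\omega+2\pi\Z^m$ for uncountably many $t$. Two such $t$ share the same integer vector, so $\omega'=\kappa\omega$ for some real $\kappa$. Then $(\kappa-1)\tau\omega\in2\pi\Z^m$, which forces $\kappa=1$ because $\omega_1/\omega_2$ is irrational. Now $\theta=e^{i\omega(u-t)}$, as required.
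\end{proof}

The next two examples show that Theorem~\ref{t:main} fails for shorter trains, and that it fails for general smooth signals.

\begin{example}\label{ex:short}
Take any $m\ge1$ and any $\omega\in\R^m$ for which $e^{i\omega\tau}$ is nonresonant, and put
\[
 u(t)=\frac1m\sum_{j=1}^m\cos\omega_jt .
\]
By Lemma~\ref{l:vand}, the map $\Phi_m$ of this signal has a nonzero Jacobian somewhere on $\T^m$. So its image contains a box with nonempty interior inside $[-1,1]^m$. For large $n$, the Chebyshev polynomial $P_n$, defined by $P_n(\cos x)=\cos nx$, maps each side of the box onto $[-1,1]$. The signal $s=P_n\circ u$ has rank $m$, the period $\tau$ is nonresonant for it, and
\[
 \overline{\Sc_m}=[-1,1]^m .
\]
Since $\omega$ was arbitrary, uncountably many inequivalent signals share this set.
\end{example}

\begin{example}\label{ex:smooth}
Fix $d$ and a nonresonant $\lambda=e^{i\omega\tau}$. Let $B\subset\T^m$ be a closed ball so small that $B,\lambda B,\dots,\lambda^{d-1}B$ are disjoint. Let $f$ be a smooth function with range $[0,1]$ and support in $B$. For $s(t)=f(e^{i\omega t})$, the set $\overline{\Sc_d}$ is the union of the segments joining $0$ to the $d$ coordinate unit vectors. It is the same for all nearby nonresonant frequency vectors.
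\end{example}

\section{Finitely many trains}\label{s:finite}

Theorem~\ref{t:main} needs only the equation of $Y$. A count of parameters, in the spirit of Sontag \cite{Sontag}, turns it into a statement about a finite experiment.

\begin{theorem}\label{t:finite}
Let $s$ be a multitone signal of rank $m$ with at most $J$ tones, and let $\tau$ be nonresonant for $s$. Let $t_1,\dots,t_N$ be independent random times whose distributions have no atoms, where $N\ge2J+2$. Then the following holds with probability one. If $s'$ is a multitone signal with rank at most $m$ and at most $J$ tones, and $\overline{\Sc'_{m+1}}$ contains the trains $\mathbf s_{m+1}(t_1),\dots,\mathbf s_{m+1}(t_N)$, then $s'$ is equivalent to $s$.
\end{theorem}
\begin{proof}
Let $k_0\subset\C$ be the countable field generated by the coefficients of $f$ and the coordinates of $\lambda$. A nonzero exponential sum has countably many zeros. By Fubini's theorem, the $Nm$ numbers $e^{i\omega_jt_l}$ are therefore almost surely algebraically independent over $k_0$. We assume that they are. By Lemma~\ref{l:vand}, the coordinates of the trains $p_l=\mathbf s_{m+1}(t_l)$ then generate an extension of $k_0$ of transcendence degree $Nm$.

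Let $(f',\lambda')$ be any model of rank $n\le m$ with at most $2J+1$ nonzero coefficients. Let $Y'$ be the Zariski closure of $\Phi'_{m+1}((\C^*)^n)$, and suppose that it contains every $p_l$. Replacing $f'(z')$ by $f'(bz')$ with $b\in(\C^*)^n$ does not change $Y'$. In this way we can make $n$ coefficients, with linearly independent exponents, equal to $1$. The other coefficients and the $n$ coordinates of $\lambda'$ generate an extension $k_1$ of $k_0$. It has transcendence degree at most $2J+1$, and $Y'$ is defined over it.

If $Y\not\subset Y'$, then $Y\cap Y'$ has dimension at most $m-1$, is defined over $k_1$, and contains every $p_l$. Hence
\[
 Nm\le\operatorname{trdeg}_{k_0}k_1(p_1,\dots,p_N)\le2J+1+N(m-1),
\]
which contradicts $N\ge2J+2$. So $Y\subset Y'$. The variety $Y'$ is irreducible of dimension at most $m$, so $Y'=Y$, and Theorem~\ref{t:main} applies.
\end{proof}

This also gives an estimator that tolerates small errors. Suppose that we know a bound $R$ on the coefficients of $f$, and a symmetric set of $2J+1$ points of $\Z^m$ that contains its support. Let $\Pi$ be the compact set of pairs $(f',\lambda')$, where $\lambda'\in\T^m$ and $f'$ is a Laurent polynomial that is real on $\T^m$ and obeys these two constraints. Given $N$ measured trains, choose a pair in $\Pi$ that minimizes the largest distance from a measured train to $\Phi'_{m+1}(\T^m)$.

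\begin{corollary}\label{c:noise}
Under the assumptions of Theorem~\ref{t:finite}, there are almost surely constants $C,\kappa>0$, depending on $s$, $\tau$, $\Pi$ and the starting times, with the following property. If every train is measured with error at most $\varepsilon$, then the chosen pair lies within $C\varepsilon^\kappa$ of a pair in $\Pi$ that represents a signal equivalent to $s$.
\end{corollary}
\begin{proof}
The function $r(f',\lambda')=\max_l\operatorname{dist}(p_l,\Phi'_{m+1}(\T^m))$ is continuous and semialgebraic on $\Pi$. Let $Z$ be its zero set. For a pair in $Z$ the polynomial $f'$ is nonconstant, since the $p_l$ are distinct. So the pair defines a model on the lattice generated by the support of $f'$. By the proof of Theorem~\ref{t:finite}, it represents a signal equivalent to $s$.

The \L ojasiewicz inequality \cite[Corollary~2.6.7]{BCR} gives $\operatorname{dist}(\cdot,Z)\le C_0r^\kappa$ on $\Pi$ for some $C_0,\kappa>0$. The true pair fits the measured trains to within $\varepsilon$, so the chosen pair has $r\le2\varepsilon$.
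\end{proof}

\section{Conclusion}\label{s:concl}

For real finite sums of sinusoids sampled with a known nonresonant period, the train length needed for reconstruction is governed by the rank and not by the number of tones. The closure of the set of trains of length $m+1$ determines every such signal of rank $m$ up to aliasing and basic phases (Theorem~\ref{t:main}), while length $m$ does not (Example~\ref{ex:short}). Among signals with rank at most $m$ and at most $J$ tones, $2J+2$ noiseless trains with independent atomless starting times suffice almost surely (Theorem~\ref{t:finite}).

The exponent in Corollary~\ref{c:noise} is not explicit, and the estimator requires a global minimization. Quantitative stability bounds, an efficient algorithm, and the extension to real-analytic signals of higher rank with infinitely many tones are left open.

\end{document}
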